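# A short proof that local algorithms are near-optimal for network dynamic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Kanoria and Zhang study sequential decisions on a graph of degree $d$, with random node rewards and weak spatial and temporal interactions. Their main theorem says that an algorithm which looks $O(\log(1/\epsilon))$ steps away in space and time loses at most $\epsilon$ per node and period. We give a short proof, with the same locality parameter, based on one interpolation identity and one induction. The proof allows interactions of order $1/d$ in place of $1/d^2$. It also shows that the printed statement needs a correction for large action sets. The statement holds as printed for $k$ actions whenever $\binom k2\le d+2$, and for every $k$ once its density bound is summed over pairs of actions. With neither proviso it is false, already for $k=O(\sqrt d)$.

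## 1. Introduction

In a dynamic decision network, each node of a graph chooses an action in each period. The payoff at a node depends on its action, its previous action and the actions of its neighbors. Payoffs are random and are revealed one period at a time. An optimal policy may consult the whole network, but Gan, Kanoria and Zhang [6, Theorem 3] state that a small neighborhood nearly suffices when interactions are weak. The difficulty is that the value-to-go function couples nodes that are far apart, so static arguments do not apply directly. This paper answers the following question:

*Can near-optimality be proved without analyzing the long-range interactions in the value-to-go function?*

**Contribution.** It can. We fix the decision of one node in one period and move it continuously from one action to another. By the envelope theorem, the rate of change of the optimal value involves only that decision's immediate neighbors in space and time. This bounds the probability that two optimal solutions disagree at one place by such probabilities at adjacent places, in problems with one free decision fewer. An induction finishes the argument. The complete proof is Appendix B.

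The argument in [6], the only earlier one we know of, compares policies of radii $H$ and $H+1$ and sums over $H$. It uses separate estimates according to whether the spatial neighbors agree, and the harder estimate expands four value-to-go functions. We compare the local and optimal solutions directly, with a single estimate for spatial and temporal edges. For binary actions our hypothesis is weaker by a factor $d+2$. This closes the gap between the scales $1/d^2$ and $1/d$ noted in [6, Appendix H].

The theorem of [6] cannot be proved literally for all action sets, because Appendix D gives a counterexample. Section 3.1 states exactly what we recover.

**Related work.** The model and the algorithm come from [6], and the cavity functions come from the static theory of [5]. Appendix A gives the sources of the other ingredients.

**Notation and terminology.** Let $G=(V,E)$ be a finite graph of maximum degree $d\ge2$. Let $B(v,L)$ be the subgraph induced by the nodes within distance $L$ of $v$. A *site* is a pair $s=(v,t)$ with $v\in V$ and $0\le t\le\mathcal T$. The spatial-temporal distance is
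$$\operatorname{dist}^{\rm st}((u,\tau),(v,t))=\operatorname{dist}(u,v)+|\tau-t|,$$
and $s\sim s'$ means that this distance is 1. The decision at $s=(v,t)$ is written $x^s$ or $x_t^v$.

## 2. Model

The action set is $\mathcal A=\{0,\dots,k-1\}$ with $k\ge2$. The horizon $\mathcal T$ and the initial vector $x_0\in\mathcal A^V$ are given. In period $t\ge 1$ the planner observes a collection $\Phi_t$ of random reward functions, chooses $x_t\in\mathcal A^V$, and receives
$$f_t(x_t;x_{t-1})=\sum_{v\in V}\Phi_t^v(x_t^v)+\sum_{v\in V}\Phi_{t-1,t}^v(x_{t-1}^v,x_t^v)+\sum_{uv\in E}\Phi_t^{u,v}(x_t^u,x_t^v).$$
The three sums are the node rewards, the temporal interactions and the spatial interactions. Their distributions are known. We write $\Phi^s$ for the node reward at site $s$. For $s\sim s'$, we write $\Phi^{s,s'}(a,b)$ for the interaction, of either kind, when $s$ takes $a$ and $s'$ takes $b$.

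Let $\mathcal R(\mathrm{Alg})$ be the expected total reward of an adapted algorithm, and let $\mathcal R^*$ be its maximum. Rewards of different periods are independent, so $\mathcal R^*=J_0(x_0)$, where
$$J_{\mathcal T}=0,\qquad Q_t(y;x)=f_t(y;x)+J_t(y),\qquad J_{t-1}(x)=\mathbb E\max_y Q_t(y;x).\tag{1}$$
Ties between maximizers are always broken lexicographically.

## 3. Main Results and Algorithms

**Assumption 1.** There are positive constants $C_{\rm node}$, $c_{\rm time}$, $c_{\rm edge}$ and $g_{ab}$ (for $a<b$ in $\mathcal A$) such that:

- (A1) Node rewards, temporal interactions and spatial interactions are at most $C_{\rm node}$, $c_{\rm time}$ and $c_{\rm edge}$ in absolute value, respectively.
- (A2) $\Phi_1,\dots,\Phi_{\mathcal T}$ are independent.
- (A3) For all $v,t$ and $a<b$, given all reward functions of period $t$ other than $\Phi_t^v$, the difference $\Phi_t^v(a)-\Phi_t^v(b)$ has density at most $g_{ab}$.

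With all $g_{ab}$ equal to one constant $g$, these are the conditions of [6], apart from its requirement that interactions be small. (The interaction bounds are printed there for distinct actions, but are used for all pairs.) Define
$$\bar c=d\,c_{\rm edge}+2c_{\rm time},\qquad C=2C_{\rm node}+2\bar c,\qquad \bar g=\sum_{a<b}g_{ab},\qquad \gamma=4\bar g\,\bar c .$$
The constant $C$ is the same as in [6].

### 3.1. Main theorem

**Definition 1.** An algorithm is *$L$-local* if its decision at $(v,t)$ depends only on the restrictions to $B(v,L)$ of $x_{t-1}$, of $\Phi_t$, and of simulated copies of $\Phi_{t+1},\dots,\Phi_{t+L}$.

**Definition 2.** An algorithm is an *$\epsilon$-approximation* if $\mathcal R^*-\mathcal R(\mathrm{Alg})\le\epsilon|V|\mathcal T$.

**Theorem 3.** *Suppose that Assumption 1 holds and $\gamma\le1$. For every integer $L\ge0$, Algorithm 1 below is $L$-local and satisfies*
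$$\mathcal R^*-\mathcal R(\mathrm{Alg})\le C\gamma^L|V|\mathcal T .$$
*In particular, if $\gamma\le\frac12$ and $L=\lfloor\log_2(4C/\epsilon)\rfloor$, then it is an $\epsilon$-approximation.*

If $\epsilon>4C$, the formula for $L$ is negative, and $L=0$ suffices.

The smallness requirement in [6] is
$$\rho:=4g\bar c\le\frac1{2(d+2)}.\tag{2}$$
Since $\gamma=(\bar g/g)\rho$, condition (2) implies $\gamma\le\frac12$ whenever $\bar g\le(d+2)g$. The two theorems therefore compare as follows.

1. Theorem 3 contains the theorem of [6] exactly as printed whenever $\binom k2\le d+2$. For every $d$ this covers $k\le3$, and so the binary setting of all the examples in [6].
2. It contains that theorem for every action set if $g$ bounds the sum $\bar g$, with a factor $d+2$ to spare. The proof in [6] applies the density bound to a pair of actions that itself depends on the rewards. The sum is what a union bound over that pair gives.
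3. If $g$ bounds only each fixed pair and $k$ is unrestricted, the printed statement is false. Proposition 8 shows that the range of $k$ in item 1 is best possible up to a constant factor.

### 3.2. Local Algorithm

We use the look-ahead rule of [6], with a spatial-temporal ball as its window.

> **Algorithm 1.** In period $t$, for each node $v$:
>
> 1. Let $\Lambda$ be the set of sites $(u,\tau)$ with $\tau\ge t$ and $\operatorname{dist}^{\rm st}((u,\tau),(v,t))<L$.
> 2. Starting from $\mathrm{Alg}_{t-1}$, solve (1) for periods $t,t+1,\dots$ with every decision outside $\Lambda$ fixed to 0.
> 3. Let $\mathrm{Alg}_t^v$ be the resulting decision at $(v,t)$.

Reward terms that involve no site of $\Lambda$ do not depend on the decisions being optimized, so they can be dropped. The remaining *reduced program* uses only $\mathrm{Alg}_{t-1}$ and $\Phi_t$ on $B(v,L)$, and the laws of $\Phi_{t+1},\dots,\Phi_{t+L}$ on $B(v,L)$. Hence the algorithm is $L$-local.

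Theorem 3 does not need simulation. Appendix C shows that the expectations can nevertheless be replaced by sample averages, which recovers the running time $O(|V|\mathcal T e^{\mathrm{poly}(1/\epsilon)})$ of [6].

## 4. Concluding Remarks

The value-to-go function has long-range interactions, but the derivative of the optimal value in one decision is the expectation of a nearest-neighbor quantity. That is enough for correlation decay. We have determined only the order $\sqrt d$, and not the exact value, of the largest number of actions for which (2) suffices with a pairwise density bound.

## References

[1] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. arXiv:1808.08351, 2018.

[2] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15(3):458–486, 1970.

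[4] J. Friedman. *A proof of Alon's second eigenvalue conjecture and related problems*. Memoirs of the American Mathematical Society, 2008.

[5] D. Gamarnik, D. A. Goldberg and T. Weber. Correlation decay in random decision networks. *Mathematics of Operations Research*, 39(2):229–261, 2014. arXiv:0912.0338.

[6] J. Gan, Y. Kanoria and X. Zhang. Near-optimal decentralized algorithms for network dynamic optimization. *NeurIPS 2022 Workshops*, 2022.

[7] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[8] Y. Lin, J. Gan, G. Qu, Y. Kanoria and A. Wierman. Decentralized online convex optimization in networked systems. arXiv:2207.05950, 2022.

[9] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[10] K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

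[11] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[12] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

## Appendix A. Related Literature

**Correlation decay.** Contraction of single-site disagreement probabilities goes back to Dobrushin [3]. Recursing on modified networks with one free node fewer is the method of Weitz [11] and, for random decision networks, of Gamarnik, Goldberg and Weber [5]. The latter treat one period, and their result for uniform rewards assumes interactions of order $1/d^2$. Aizenman and Peled [1, Theorem 3.2] express a second difference of ground-state energies as an integral of disagreements, which is close in spirit to our use of Lemma 6.

**Dynamic optimization in networks.** Besides [6], guarantees for local policies are known for convex costs [8] and in networked reinforcement learning [12].

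**Standard tools.** Lemma 5 is the threshold argument behind the isolation lemma [10], and [6] uses a version of it for the sampling error. Lemma 6 is an instance of the envelope theorem [9]. Identity (5) is the performance difference identity [7]. All three are proved below. What we add is the use of mixed actions as boundary conditions, which lets the recursion run in time as well as in space.

## Appendix B. Proof of Theorem 3

### B.1. Bounding the Locality Loss

A *mixed action* is a probability vector on $\mathcal A$, and ordinary actions are identified with point masses. Extend each reward function to mixed actions, linearly in each argument. The bounds (A1) still hold.

A *pinning* $P$ prescribes nonrandom mixed actions at some sites of periods $1,\dots,\mathcal T$. The other sites of these periods are *free* and take values in $\mathcal A$. Define $Q_t^P$ and $J_t^P$ by (1), maximizing over the finitely many vectors that respect $P$.

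Let $X_{t_0}$ be a vector of mixed actions determined by $\Phi_1,\dots,\Phi_{t_0}$. The *optimal trajectory* for $P$ from $X_{t_0}$ takes $X_t$ to be the maximizer of $Q_t^P(\,\cdot\,;X_{t-1})$ for each $t>t_0$. Write $\mathbb E_t$ for integration over $\Phi_{t+1},\dots,\Phi_{\mathcal T}$ with the earlier rewards held fixed. By dynamic programming, $(X_t,\dots,X_{\mathcal T})$ maximizes $\mathbb E_t\sum_{\tau\ge t}f_\tau$ among the adapted continuations of $X_{t-1}$ that respect $P$.

**Proposition 4.** *Assume $\gamma\le1$. Fix a site $o$ and an integer $L$, and put $r(s)=L-\operatorname{dist}^{\rm st}(o,s)$. Let $P,\tilde P$ be pinnings that coincide on $\{s:r(s)>0\}$. Let $X,\tilde X$ be their optimal trajectories from $X_{t_0},\tilde X_{t_0}$. If*
$$\mathbb P(X^s\ne\tilde X^s)\le\gamma^{r(s)}\tag{3}$$
*holds at every site of period $t_0$, then it holds at every later site.*

The proof uses two lemmas. For $s=(v,t)$, let $\mathcal G_s$ be the $\sigma$-algebra generated by all reward functions of periods $1,\dots,t$ except $\Phi^s$.

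**Lemma 5.** *Let $H,\tilde H:\mathcal A\to\mathbb R$ be $\mathcal G_s$-measurable. If $A$ maximizes $\Phi^s+H$ and $\tilde A$ maximizes $\Phi^s+\tilde H$, then*
$$\mathbb P(A\ne\tilde A)\le\bar g\,\max_{a,b}\ \mathbb E\big|[H(b)-H(a)]-[\tilde H(b)-\tilde H(a)]\big| .$$

*Proof.* If $\{A,\tilde A\}=\{a,b\}$ with $a<b$, then $\Phi^s(a)-\Phi^s(b)$ lies in the closed interval with endpoints $H(b)-H(a)$ and $\tilde H(b)-\tilde H(a)$. Given $\mathcal G_s$, this interval is fixed, and the difference has density at most $g_{ab}$ by (A2) and (A3). Take expectations and sum over the pairs. ∎

**Lemma 6.** *Let $X$ be the optimal trajectory for $P$ from $X_{t_0}$, and let $s=(v,t)$ be a free site with $t>t_0$. There is a $\mathcal G_s$-measurable function $H$ such that $X^s$ maximizes $\Phi^s+H$ over $\mathcal A$ and, for all $a,b\in\mathcal A$,*
$$H(b)-H(a)=\int_0^1\mathbb E_t\sum_{s'\sim s}\Big[\Phi^{s,s'}\big(b,X^{s'}(\lambda)\big)-\Phi^{s,s'}\big(a,X^{s'}(\lambda)\big)\Big]\,d\lambda .\tag{4}$$
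*Here $X(\lambda)$ is the optimal trajectory from $X_{t-1}$ when, in addition to $P$, the site $s$ is pinned to $\mu_\lambda=(1-\lambda)\delta_a+\lambda\delta_b$.*

*Proof.* For a mixed action $\mu$, define the cavity function
$$H(\mu)=\max_{y:\ y^v=\mu}Q_t^P(y;X_{t-1})-\Phi^s(\mu),$$
where the other coordinates of $y$ respect $P$. The term $\Phi^s(\mu)$ cancels, $J_t^P$ is nonrandom, and $X_{t-1}$ depends only on earlier periods. So $H$ is $\mathcal G_s$-measurable. By the definition of $X_t$, the action $X^s$ maximizes $\Phi^s+H$ over $\mathcal A$.

The number $H(\mu_\lambda)$ is the optimal $\mathbb E_t$-expected reward from period $t$ on, not counting $\Phi^s$, when $s$ is pinned to $\mu_\lambda$. It is attained by $X(\lambda)$. In that trajectory, replace the entry at $s$ by $\mu_{\lambda'}$ and keep every other entry as the same random variable. The result is adapted and respects the pin $\mu_{\lambda'}$. Only the interactions at $s$ change, and they change linearly. Writing $S(\lambda)$ for the integrand in (4), we get
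$$H(\mu_{\lambda'})\ge H(\mu_\lambda)+(\lambda'-\lambda)S(\lambda).$$
Exchanging $\lambda$ and $\lambda'$ gives, for $\lambda<\lambda'$,
$$(\lambda'-\lambda)S(\lambda)\le H(\mu_{\lambda'})-H(\mu_\lambda)\le(\lambda'-\lambda)S(\lambda').$$
Thus $S$ is nondecreasing, and $H(b)-H(a)$ lies between its lower and upper Riemann sums for every partition of $[0,1]$. This proves (4). ∎

*Proof of Proposition 4.* We use induction on the number of free sites of $P$, for all $\tilde P$, starting periods and starting vectors at once. Within each step we use induction on the period. So let $s=(v,t)$ with $t>t_0$, and suppose that (3) holds in period $t-1$.

If $r(s)\le0$, then (3) is trivial. If $r(s)>0$ and $s$ is pinned, then $X^s=\tilde X^s$. These two cases cover the base of the outer induction. Otherwise $s$ is free in both pinnings. Let $H,\tilde H$ be the functions that Lemma 6 gives for $X,\tilde X$. Fix $a,b$, and let $X(\lambda),\tilde X(\lambda)$ be the corresponding trajectories.

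For each $\lambda$, the pinnings of $X(\lambda)$ and $\tilde X(\lambda)$ still coincide on $\{r>0\}$, and the first has one free site fewer than $P$. Their starting vectors $X_{t-1},\tilde X_{t-1}$ satisfy (3). By the outer induction, they satisfy (3) in all periods from $t-1$ on. In particular,
$$\mathbb P\big(X^{s'}(\lambda)\ne\tilde X^{s'}(\lambda)\big)\le\gamma^{r(s')}\le\gamma^{r(s)-1}\qquad\text{for every }s'\sim s.$$

Now subtract the two instances of (4). The two summands for $s'$ are equal when $X^{s'}(\lambda)=\tilde X^{s'}(\lambda)$. Otherwise they differ by at most $4c_{\rm edge}$ or $4c_{\rm time}$, according to the type of edge, and these constants sum to at most $4\bar c$. The tie-breaking rule makes the trajectories jointly measurable in $\lambda$ and the rewards, so Fubini's theorem gives
$$\mathbb E\big|[H(b)-H(a)]-[\tilde H(b)-\tilde H(a)]\big|\le4\bar c\,\gamma^{r(s)-1}.$$
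By Lemma 5, $\mathbb P(X^s\ne\tilde X^s)\le4\bar g\bar c\,\gamma^{r(s)-1}=\gamma^{r(s)}$. ∎

### B.2. Bounding the Total Loss

*Proof of Theorem 3.* Locality was shown in Section 3.2. Let $Y_t$ be the maximizer of $Q_t(\,\cdot\,;\mathrm{Alg}_{t-1})$. Since $\mathrm{Alg}_{t-1}$ is independent of $\Phi_t$, we have $\mathbb E\,Q_t(Y_t;\mathrm{Alg}_{t-1})=\mathbb E\,J_{t-1}(\mathrm{Alg}_{t-1})$. Telescoping (1) therefore gives
$$\mathcal R^*-\mathcal R(\mathrm{Alg})=\sum_{t=1}^{\mathcal T}\mathbb E\big[Q_t(Y_t;\mathrm{Alg}_{t-1})-Q_t(\mathrm{Alg}_t;\mathrm{Alg}_{t-1})\big].\tag{5}$$

Changing one coordinate of $y$ changes $f_t(y;x)$ by at most $2C_{\rm node}+2dc_{\rm edge}+2c_{\rm time}$. It changes every $f_{t+1}(z;y)$, and hence $J_t(y)$, by at most $2c_{\rm time}$. So it changes $Q_t(y;x)$ by at most $C$, and
$$\mathcal R^*-\mathcal R(\mathrm{Alg})\le C\sum_{t=1}^{\mathcal T}\sum_{v\in V}\mathbb P(\mathrm{Alg}_t^v\ne Y_t^v).\tag{6}$$

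Fix $o=(v,t)$ and condition on $\mathrm{Alg}_{t-1}=x$. Apply Proposition 4 to the empty pinning and the pinning to 0 outside $\Lambda$ in periods $t,\dots,\mathcal T$, with both trajectories started from $x$ in period $t-1$. Their decisions at $o$ are $Y_t^v$ and $\mathrm{Alg}_t^v$. Hence each probability in (6) is at most $\gamma^L$, which proves the first claim.

If $\gamma\le\frac12$ and $L=\lfloor\log_2(4C/\epsilon)\rfloor\ge0$, then $C\gamma^L\le C2^{-L}<\epsilon/2$. ∎

## Appendix C. Sampling Loss and Computation Efficiency

As in [6], replace the expectation over each future period in the reduced program by an average over $n$ fresh independent samples. Let $N=(d+2)^L$, so that $|\Lambda|\le N$.

**Proposition 7.** *Let $\gamma\le\frac12$, $L=\lfloor\log_2(4C/\epsilon)\rfloor\ge1$ and $n=\lceil4^{L+1}(\bar gLC)^2N^3\ln k\rceil$. Then the sampled algorithm is an $\epsilon$-approximation. For fixed $d,k,\bar g,C$, it uses $O(|V|\mathcal Te^{\mathrm{poly}(1/\epsilon)})$ operations.*

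*Proof.* Fix $(v,t)$ and condition on the previous decision vector. Let $U_\tau$ and $\hat U_\tau$ be the exact and sampled value-to-go functions of the reduced program, and let $f^\Lambda_\tau$ be its rewards. Then $U_{\tau-1}(x)=\mathbb EZ_\tau(x)$, where
$$Z_\tau(x)=\max_y\big[f^\Lambda_\tau(y;x)+U_\tau(y)\big].$$
The terms involving any one site have total absolute value at most $C/2$, so $|Z_\tau|\le NC/2$. If $\bar Z_\tau$ is the sample average of $Z_\tau$, then
$$\|\hat U_{\tau-1}-U_{\tau-1}\|_\infty\le\|\hat U_\tau-U_\tau\|_\infty+\|\bar Z_\tau-\mathbb EZ_\tau\|_\infty .$$

We use Hoeffding's maximal inequality [2, Chapter 2]: among $K$ averages, each of $n$ independent variables in $[-B,B]$, the expected largest absolute deviation from the mean is at most $B\sqrt{2\ln(2K)/n}$. Here $K\le k^N$ and there are at most $L$ steps, so
$$\mathbb E\|\hat U_t-U_t\|_\infty\le LC\sqrt{N^3\ln k/n}.$$

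The exact and sampled cavity functions at $(v,t)$ differ by at most $\|\hat U_t-U_t\|_\infty$. Apply Lemma 5 conditionally on the samples, which are independent of the true rewards. The two decisions differ with probability at most $2\bar g\,\mathbb E\|\hat U_t-U_t\|_\infty\le2^{-L}$. Inequality (6) holds equally for the sampled algorithm, and each probability in it is now at most $2\cdot2^{-L}<\epsilon/C$.

Each decision takes $O(Lnk^{2N}Nd)$ operations, and both $n$ and $N$ are polynomial in $1/\epsilon$. ∎

## Appendix D. The number of actions must enter the hypothesis

**Proposition 8.** *There are one-period networks that satisfy Assumption 1 with all $g_{ab}=g=2$, satisfy (2), and have the following properties.*

- *(a) For $d=2$, $k=256$, $\epsilon=2^{-15}$ and $L=\lfloor\log_2(4C/\epsilon)\rfloor$, no $L$-local algorithm is an $\epsilon$-approximation.*
- *(b) For any given $d\ge16$ and $L\geq 0$, with $k=2\lceil10\sqrt d\,\rceil$, no $L$-local algorithm is a $\frac1{500d}$-approximation.*

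**Construction.** Let $G$ be $d$-regular, let $\mathcal A=\{-1,1\}\times\{1,\dots,m\}$, and call the first coordinate of an action its sign. Put $c=1/(16(d+2)^2)$.

- Independently at each node, choose one *favored* action of each sign, uniformly and independently. Given these choices, node rewards are independent. They are uniform on $[0,m^{-2}]$ for favored actions and uniform on $[-1,0]$ for the others.
- Independently of this, draw independent uniform signs $\sigma_v$. Set $\Phi_1^{u,v}(a,b)=c\,\sigma_u\sigma_v\operatorname{sign}(a)\operatorname{sign}(b)$.
- Temporal interactions are zero.

*Proof.* Take $C_{\rm node}=1$ and $c_{\rm edge}=c_{\rm time}=c$. Two given actions are both favored with probability at most $m^{-2}$, and then their reward difference has density at most $m^2$. Otherwise it has density at most 1. So (A3) holds with $g=2$, and (2) holds with equality.

The planner observes $\sigma_u\sigma_v$ on every edge, and so knows $\sigma$ up to a sign on each component. Playing the favored actions with those signs shows that $\mathcal R^*\ge c|E|$. For an $L$-local algorithm, put $y_v=\sigma_v\operatorname{sign}(\mathrm{Alg}_1^v)$. Then
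$$\mathcal R^*-\mathcal R(\mathrm{Alg})\ge c\sum_{uv\in E}\big(1-\mathbb E\,y_uy_v\big)-\frac{|V|}{m^2}.\tag{7}$$
Condition on the node rewards and on any randomness of the algorithm. Then $y_v$ is a function of $\sigma$ on $B(v,L)$. It is an odd function, because reversing all these signs leaves the observations at $v$ unchanged. Hence $y_u$ and $y_v$ are independent uniform signs whenever $\operatorname{dist}(u,v)>2L$.

(a) Let $G$ be a cycle on 100 nodes and let $m=128$. Here $c=1/256$, $C=2+1/32$ and $L=18$. The endpoints of any path of 37 edges have different values of $y$ with probability $\frac12$. Averaging over these paths, the expected fraction of edges with $y_u\ne y_v$ is at least $1/74$. By (7), the loss per node is at least
$$\frac{2c}{74}-\frac1{m^2}=\frac1{9472}-\frac1{16384}>2^{-15}.$$

(b) We use expanders, as in [6, Appendix H]. By Friedman's theorem [4], for every $d\ge3$ and $\delta>0$ there are arbitrarily large $d$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}+\delta$. For $d\ge16$ we can therefore take that eigenvalue to be at most $d/2$, which gives
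$$2\sum_{uv\in E}y_uy_v\le\frac d2|V|+\frac d{|V|}\Big(\sum_vy_v\Big)^2 .$$
By the independence above, $\mathbb E(\sum_vy_v)^2\le|V|d^{2L+1}$. Let $m=\lceil10\sqrt d\,\rceil$. By (7), as $|V|\to\infty$, the loss per node is at least
$$\frac{cd}4-\frac1{m^2}-o(1)\ \ge\ \frac1{81d}-\frac1{100d}-o(1).$$
This exceeds $1/(500d)$ once $|V|$ is large. ∎
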